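# A MAXIMUM PRINCIPLE FOR THE LAGRANGE MULTIPLIERS IN SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper describes the normalized Lagrange multipliers, for the limiting coderivative, of degenerate vector optimization problems with a solid ordering cone. Degenerate means that the attainable values have a Lebesgue null image under a given finite-dimensional projection which annihilates the normalizing vector. In Banach spaces, the multipliers of such a problem obey a maximum principle. In finite dimensions, this principle characterizes the multiplier sets of degenerate set-valued problems. It also holds, on three-dimensional sections, for every continuous objective of two variables. Estimations for the norm of the largest multiplier are deduced.

**Key words:** *limiting coderivative, set-valued maps, Lagrange multipliers, maximum principle, extreme points*

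**Mathematics Subject Classification:** *49J53, 90C29, 52A20*

---

## 1 Introduction

The subject of this paper is the shape of the set of Lagrange multipliers of a vector optimization problem. Let $F:X\rightrightarrows Y$ be a map with closed graph between Asplund spaces, and let $e$ be an interior point of the ordering cone $K\subset Y$ (the notations are explained below). By Durea [6, Lemma 2.1 and Corollary 3.3] (see also [16]), at a local weak minimum point $(\bar x,\bar y)$ the set

$$M=\{y^*\in K^*\mid y^*(e)=1,\ 0\in D_M^*F(\bar x,\bar y)(y^*)\}$$

is nonempty, and its elements satisfy

$$\|e\|^{-1}\le\|y^*\|\le L_e:=d(e,\operatorname{bd}K)^{-1}.\tag{1}$$

These bounds hold on the whole base $K_e^*=\{y^*\in K^*\mid y^*(e)=1\}$. For a general $F$ no smaller region will do, because a constant map whose value is a half-space can have any point of $K_e^*$ as its only multiplier. We ask what happens when the attainable values form a thin set, as they do for a Lipschitz objective with many criteria and few variables. Which sets $M$ are then possible, and where is the multiplier of greatest norm?

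For a smooth objective of $n$ variables, $M$ is cut out of $K_e^*$ by $n$ linear equations. By Dubins' theorem [5], its extreme points lie on faces of dimension at most $n$; the rank bounds of [1] and [11] are the semidefinite case. For Lipschitz maps between Euclidean spaces, the multipliers given by Clarke's generalized Jacobian [3] form a union of such sections, so the same conclusion holds.

The limiting multipliers form a smaller set, to which this argument does not apply. The graph of the limiting coderivative does contain the subspaces given by limits of Jacobians (see Gfrerer and Outrata [8]). However, these subspaces may carry no multiplier, as happens for $x\mapsto|x|e$. Moreover, Example 3.1 below is a Lipschitz objective with $m$ criteria and about $2\log_2m$ variables, having a multiplier around which $M$ contains no flat ball of codimension less than $m/2$.

We show that linearity is replaced by a maximum principle. To state its simplest form, let $X,Y$ be finite-dimensional with $\dim Y\ge3$, and suppose that almost every line parallel to $e$ misses the values of $F$. Then no strictly convex function has a local maximum over $M$ in the relative interior of $K_e^*$. Conversely, every relatively closed subset of that interior with this property is the interior part of $M$ for some such set-valued problem. For three criteria, the property says exactly that the complement of $M$ in the interior of the base has convex components.

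Theorem 3.1 gives the principle for general projections and in Banach spaces. By a different argument it also covers continuous objectives of two variables, whose values may fill an open set. Theorem 3.2 is the finite-dimensional characterization, and Corollary 3.2 locates the extreme multipliers and improves the lower bound in (1). We know of no earlier description of this kind for the limiting coderivative.

## 2 Main Tools

All spaces are real Banach spaces, and products carry the sum norm. The open and closed balls are $B(x,r)$ and $D(x,r)$. On $\mathbb R^k$ we use the Euclidean norm $|\cdot|$, with spheres $S(p,r)$, and "null" refers to Lebesgue measure. The Fréchet subdifferential is $\partial^F$, and $I_A$ and $d_A$ are the indicator and distance functions of a set $A$.

Let $A$ be a closed subset of a space $E$. For $a\in A$ and $\varepsilon\ge0$ put

$$\widehat N_\varepsilon(A,a)=\Big\{\xi\in E^*\ \Big|\ \limsup_{A\ni b\to a}\frac{\xi(b-a)}{\|b-a\|}\le\varepsilon\Big\}.$$

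For $\varepsilon=0$ these are the Fréchet normals. The limiting normal cone $N_M(A,\bar a)$ consists of the weak$^*$ limits of sequences $\xi_i\in\widehat N_{\varepsilon_i}(A,a_i)$ with $a_i\to\bar a$ and $\varepsilon_i\to0$. In Asplund spaces one may take $\varepsilon_i=0$ ([9, Theorem 2.35]), which gives the definition used in [6]. We write $x^*\in D_M^*F(\bar x,\bar y)(y^*)$ when $(x^*,-y^*)\in N_M(\operatorname{Gr}F,(\bar x,\bar y))$.

We use the following known facts.

(A1) If $\Phi$ is continuous and bounded below on a complete metric space $(Z,\varrho)$ and $z_0\in Z$, then some $z$ with $\Phi(z)\le\Phi(z_0)$ minimizes $\Phi+\varrho(\cdot,z)$ ([7]).

(A2) In finite dimensions, let $A=\limsup_lA_l$ be the upper limit of a sequence of closed sets. Every Fréchet normal to $A$ at $a$ is, along a subsequence, a limit of Fréchet normals to $A_l$ at points $a_l\to a$ ([12, 6.18]).

(A3) Under any continuous map of the complete bipartite graph $K_{3,3}$ into the plane, some two edges without a common vertex have intersecting images ([15], [14]).

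**Definition 2.1** *A set $\Gamma\subset\mathbb R^k$ satisfies the maximum principle if $p\in\operatorname{co}(\Gamma\cap S(p,r))$ for every $p\in\Gamma$ and every $r>0$.*

This is a convex analogue of the local maximum property of complex analysis (see [13]). The next lemma explains the name, and shows that for closed sets the notion is affinely invariant.

**Lemma 2.1** *For a closed set $\Gamma\subset\mathbb R^k$ the following are equivalent:*

*(i) $\Gamma$ satisfies the maximum principle;*

*(ii) no strictly convex function has a local maximum over $\Gamma$;*

*(iii) no function $|\cdot-q|^2$, $q\in\mathbb R^k$, has a local maximum over $\Gamma$.*

*Proof.* Jensen's inequality gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails at $p=0$ for some $r$. By separation there are a unit vector $v$ and $\theta>0$ such that $\langle q,v\rangle<-\theta$ on $\Gamma\cap S(0,r)$. If $R>r^2/(2\theta)$, then $|q+Rv|^2<R^2$ on this set. Hence the maximum of $|\cdot+Rv|^2$ over $\Gamma\cap D(0,r)$ is attained in $B(0,r)$, and (iii) fails. □

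For the next three lemmas, fix a closed set $A\subset E$, a point $\bar a\in A$, a continuous linear map $T:E\to\mathbb R^k$ and a sequence $(\xi_i)$ in $E^*$. Let $\Gamma$ be the set of all $p\in\mathbb R^k$ such that

$$\forall\varepsilon>0\quad\exists i\ge1/\varepsilon\quad\exists b\in A\cap B(\bar a,\varepsilon):\qquad\xi_i+T^*p\in\widehat N_\varepsilon(A,b).\tag{2}$$

This set is closed. Replacing $\xi_i$ by $\xi_i+T^*p_0$ and $T$ by $LT$, with $L$ invertible, replaces $\Gamma$ by $(L^*)^{-1}(\Gamma-p_0)$. In the proofs we may therefore move $\Gamma$ by any affine isomorphism.

**Lemma 2.2** *Suppose that $0\in\Gamma$, that $P\subset\mathbb R^k$ is compact and disjoint from $\Gamma$, and that $U$ is a neighborhood of $\bar a$. Then there are $a\in A$, numbers $c,\rho>0$ with $D(a,\rho)\subset U$, and a continuous function $h:E\to\mathbb R$ such that:*

*(i) $h(a)=0$ and $h(b)\ge c\|b-a\|$ for $b\in A\cap D(a,\rho)$;*

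*(ii) if $b\in A\cap B(a,\rho)$ and $\psi:\mathbb R^k\to\mathbb R$ is differentiable at $Tb$ with $-\nabla\psi(Tb)\in P$, then $b$ is not a local minimum point of $h+\psi\circ T+c\|\cdot-b\|$ over $A$.*

*Proof.* There is $c>0$ such that $B(\bar a,2c)\subset U$ and

$$\xi_i+T^*p\notin\widehat N_{3c}(A,b)\quad\text{for all }i\ge1/c,\ p\in P,\ b\in A\cap B(\bar a,2c).\tag{3}$$

Otherwise, letting $c\to0$, we would obtain a sequence in $P$ whose cluster points belong to $\Gamma$.

Since $0\in\Gamma$, there are $i\ge1/c$ and $a\in A\cap B(\bar a,c/2)$ with $\xi_i\in\widehat N_{c/2}(A,a)$. Choose $\rho\in(0,c)$ such that $\xi_i(b-a)\le c\|b-a\|$ on $A\cap D(a,\rho)$, and put

$$h(b)=2c\|b-a\|-\xi_i(b-a).$$

Then (i) holds. If (ii) failed, then for $p=-\nabla\psi(Tb)$ and $b'\in A$ near $b$ we would have

$$(\xi_i+T^*p)(b'-b)\le3c\|b'-b\|+o(\|b'-b\|),$$

contrary to (3). □

The next lemma is in the spirit of Clarke's gradient formula, which is also insensitive to null sets ([3, Theorem 2.5.1]).

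**Lemma 2.3** *If $T(A\cap U)$ is null for some neighborhood $U$ of $\bar a$, then $\Gamma$ satisfies the maximum principle.*

*Proof.* Otherwise we may assume that $0\in\Gamma$ and $0\notin\operatorname{co}(\Gamma\cap S(0,1))$. There are then a unit vector $v$ and $\theta\in(0,1/2)$ such that

$$P=\{p\in S(0,1)\mid\langle p,v\rangle\ge-2\theta\}$$

is disjoint from $\Gamma$. Take $a,c,\rho,h$ from Lemma 2.2, and put $A_0=A\cap D(a,\rho)$ and $\varepsilon=c\rho/4$.

By Fubini's theorem there is $z$ with $|z-Ta|<\varepsilon$ such that $\{t\in\mathbb R\mid z+tv\in T(A_0)\}$ is null. Cover this set by an open set $O\subset\mathbb R$ of measure less than $\varepsilon$. On $A_0\times[0,\infty)$ define

$$\Phi(b,t)=h(b)+|z+tv-Tb|+\theta t-3\operatorname{meas}(O\cap[0,t]).$$

This function is continuous, $\Phi(a,0)<\varepsilon$, and $\Phi(b,t)\ge c\|b-a\|-3\varepsilon$. Apply (A1) from $(a,0)$, with the metric $c\|b-b'\|+\theta|t-t'|$. The resulting point $(b,t)$ satisfies $\|b-a\|<\rho$ and

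$$\Phi(b,t+s)-\Phi(b,t)+\theta s\ge0\qquad(s>0).\tag{4}$$

If $t\in O$, the left side of (4) is at most $(1+2\theta-3)s<0$ for small $s$. Hence $t\notin O$, and so $z+tv\ne Tb$. Put $p=(z+tv-Tb)/|z+tv-Tb|$. Dividing (4) by $s$ and letting $s\to0$ gives $\langle p,v\rangle+2\theta\ge0$, so $p\in P$.

The function $\psi=|z+tv-\cdot|$ is differentiable at $Tb$, with $-\nabla\psi(Tb)=p$. Since $b$ minimizes $h+\psi\circ T+c\|\cdot-b\|$ over $A_0$, this contradicts Lemma 2.2 (ii). □

In low dimensions, a topological hypothesis can replace the hypothesis on the measure.

**Lemma 2.4** *Let $k\in\{2,3\}$. If $\bar a$ has a neighborhood $U$ such that $A\cap U$ is compact and homeomorphic to a subset of $\mathbb R^{k-1}$, then $\Gamma$ satisfies the maximum principle.*

*Proof.* Passing to $A\times\mathbb R$, $T\times\mathrm{id}$ and $(\xi_i,0)$ replaces $\Gamma$ by $\Gamma\times\{0\}$. It is therefore enough to treat $k=3$. Write $p=(p_1,p')\in\mathbb R\times\mathbb R^2$ and put $\gamma=1/200$.

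Suppose that Lemma 2.1 (iii) fails. After a translation and a rotation, $0\in\Gamma$ and there is $R>0$ such that $2Rp_1+|p|^2\le0$ for all $p\in\Gamma$ near $0$. Move $\Gamma$ by the map $p\mapsto(p_1/\tau^3,p'/\tau)$, with $\tau>0$ small. On the new set $\Gamma\cap D(0,1)$ we have $p_1\le-|p'|^2/(2R\tau)$, whence $p_1+|p'|\le R\tau/2<\gamma$. So Lemma 2.2 applies to

$$P=\{p\in D(0,1)\mid p_1+|p'|\ge\gamma\}$$

and gives $a,c,\rho,h$. Put $A_0=A\cap D(a,\rho/2)$, $A_1=\{b\in A\mid\|b-a\|=\rho/2\}$ and $z(b)=T(b-a)$.

We claim that for all $b_0\in A_0$, $u\in\mathbb R^2$ with $|u|\le1$, and $t>0$, there is a connected subset of $A_0$ which contains $b_0$, meets $A_1$, and on which

$$h(b)+\tfrac14|w'-w_1u|\le h(b_0)+\gamma w_1+\gamma t,\qquad w:=T(b-b_0).\tag{5}$$

To see this, consider

$$\varphi(b)=h(b)-\gamma w_1+\tfrac14\sqrt{|w'-w_1u|^2+(4\gamma t)^2}.$$

It has the form $h+\psi\circ T$, where $-\nabla\psi=(\gamma+\langle q,u\rangle,-q)$ with $|q|\le1/4$. Thus $-\nabla\psi\in P$ everywhere, and no point of $A_0$ is a local minimum point of $\varphi$ over $A$.

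Let $Z$ be the compact set $\{b\in A_0\mid\varphi(b)\le\varphi(b_0)\}$, on which (5) holds. If the component of $b_0$ in $Z$ missed $A_1$, it would lie in a relatively open and closed subset of $Z$ missing $A_1$. A minimum point of $\varphi$ over that subset would be a local minimum point over $A$. This proves the claim.

Let $0<t<c\rho/(4\gamma)$, and apply the claim with $b_0=a$ and $u=(0,1)$. At a point of the resulting set which lies in $A_1$, (5) gives $c\rho/2\le\gamma(z_1+t)$, so $z_1>t$. By connectedness the set contains a point $b_t$ with $z_1(b_t)=t$. By (5),

$$h(b_t)\le2\gamma t,\qquad|z'(b_t)-(0,t)|\le8\gamma t.$$

Apply the claim again with $b_0=b_t$ and $u=(i,0)$, for $i\in\{-1,0,1\}$. We obtain connected sets $C_{t,i}$, containing $b_t$ and a point $q_{t,i}\in A_1$, on which

$$0\le h\le\gamma(z_1+2t),\qquad|z'-(i(z_1-t),t)|\le4\gamma(z_1+4t).\tag{6}$$

Now identify $A_0$ with a compact subset of the plane, and extend $z$ continuously to the plane. By (6), $C_{t,i}$ lies in the open planar set

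$$O_{t,i}=\{\,|z'-(i(z_1-t),t)|<5\gamma(z_1+4t)\,\}.$$

If $0<s\le t/2$ and $i\ne j$, then $O_{t,i}\cap O_{s,j}=\emptyset$. Indeed, at a common point put $\omega=10\gamma(z_1+4t)>0$. Comparing the two coordinates of $z'$ gives $t/2<\omega$ and $|z_1|<\omega+2t$. Hence

$$z_1+4t<13\omega=130\gamma(z_1+4t),$$

which is impossible.

Choose $t_l\to0$ with $t_{l+1}\le t_l/2$ such that $q_{t_l,i}\to q_i$ for each $i$. By (6), at $q_i$ we have $z_1\ge c\rho/(2\gamma)$ and $|z'-(iz_1,0)|\le4\gamma z_1$. So a fixed disc around $q_i$ lies in $O_{t,i}$ for all small $t$. For large $l$, the points $b_{t_l}$ and $q_i$ therefore belong to the same component of $O_{t_l,i}$, and can be joined by a path in it.

Three large values of $l$ give nine such paths. They form a continuous image of $K_{3,3}$ in which edges without a common vertex are disjoint, contrary to (A3). □

The last tool serves for the converse. Filling an open set with small pyramids is a device from the calculus of variations ([2], [4]), and its iteration is familiar from convex integration ([10]). Here we also need to control the subgradients along the edges.

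**Lemma 2.5** *Let $\Gamma\subset\mathbb R^k$ be any closed set which contains $0$ and satisfies the maximum principle. Let $\Omega\subset\mathbb R^k$ be open and bounded, and let $\varepsilon\in(0,1)$. There is an increasing sequence of lower semicontinuous functions $\phi_l:\mathbb R^k\to[0,\infty]$, each vanishing outside a compact subset of $\Omega$, such that:*

*(i) every Fréchet subgradient $p$ of $\phi_l$ satisfies $d(p,\Gamma)\le\varepsilon$ or $|p|\ge1/\varepsilon$;*

*(ii) $\sup_l\phi_l=\infty$ on an open subset of $\Omega$ of full measure.*

*Proof.* Assume first that $k\ge2$. We construct generations of open sets, called cells, each with a slope $p$ such that $d(p,\Gamma)<\varepsilon/2$. The first cell is $\Omega$, with slope $0$. A cell is *active* if $|p|\le1/\varepsilon$ and *final* otherwise. To each cell we attach a finite set $W$ with $0\in\operatorname{int}\operatorname{co}W$ and a function $\pi=\min_{v\in W}\pi_v$.

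For an active cell, let $q\in\Gamma$ be nearest to $p$. Write $q$ as a convex combination of finitely many points $q_i\in\Gamma\cap S(q,\varepsilon/4)$. Let $W$ consist of the vertices of cubes centered at the points $q_i-q$, so small that

$$\varepsilon/5\le|v|\le\varepsilon/2,\qquad d(p+v,\Gamma)<\varepsilon/2\qquad(v\in W).$$

Put $\pi_v=\max\{0,1+\langle v,\cdot\rangle\}$.

For a final cell, let $W$ consist of $p$ and the vectors $\pm u_i-\eta p$, where $(u_i)$ is an orthonormal basis of $p^\perp$. For small $\eta>0$, all the rays $p+\mathbb R_+v$, $v\in W$, miss $D(0,1/\varepsilon)$. Put $\pi_v=I_{\{1+\langle v,\cdot\rangle\le0\}}$.

In both cases $\pi$ vanishes outside the polytope $\Pi=\{z\mid\langle v,z\rangle\ge-1,\ \forall v\in W\}$. A Fréchet subgradient of $\pi$ is a subgradient of some $\pi_v$. It thus lies in $[0,1]v$ for an active cell and in $\mathbb R_+v$ for a final one. Hence $\langle p,\cdot\rangle+\pi$ has property (i).

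By Vitali's theorem, almost all of the cell is covered by countably many disjoint copies $z_i+t_i\Pi$, $t_i>0$, contained in it. Each copy carries the *bump* $t_i\pi((\cdot-z_i)/t_i)$. In a final cell, the bump equals $\infty$ on the interior of its copy, and the construction stops. In an active cell, the part of the interior of a copy where the minimum is attained only at $v$ becomes a cell of the next generation, with slope $p+v$.

For almost every $z\in\Omega$, let $p_n(z)$ be the slope of its cell of generation $n$, or of its final cell if that comes earlier. Let $\mu_n$ be the total measure of the active cells of generation $n$. For an active cell we have $\int_\Pi\nabla\pi=0$, and therefore

$$\int_\Omega|p_{n+1}|^2-\int_\Omega|p_n|^2\ge(\varepsilon/5)^2\mu_n.$$

Since $|p_n|\le1+1/\varepsilon$, it follows that $\mu_n\to0$. So the interiors of the copies placed in final cells cover almost all of $\Omega$.

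Enumerate the bumps so that each comes after its ancestors, and let $\phi_l$ be the sum of the first $l$. Each new bump has compact support in an open set on which the preceding sum is affine, with the slope of the corresponding cell. Thus (i) follows by induction, and (ii) follows from the preceding paragraph.

If $k=1$, the maximum principle forces $\Gamma=\mathbb R$. We then treat $\Omega$ as a final cell, with $W=\{-1,1\}$. □

## 3 Describing the Sets of Multipliers

Let $K\subset Y$ be a closed convex pointed cone with dual cone $K^*$, and fix $e\in\operatorname{int}K$. For $F:X\rightrightarrows Y$ with closed graph we consider

$$(P)\qquad\text{minimize }F(x),\text{ subject to }x\in X.$$

A closed constraint set is included by giving $F$ empty values outside it. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a local weak minimum point if $F(U)\cap V$ misses $\bar y-\operatorname{int}K$ for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. Put $H_e=\{y^*\in Y^*\mid y^*(e)=1\}$ and

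$$\Lambda_F(x^*)=\{y^*\in H_e\mid x^*\in D_M^*F(\bar x,\bar y)(y^*)\}.$$

The multiplier set is $M=\Lambda_F(0)\cap K^*$.

**Definition 3.1** *Let $T:Y\to\mathbb R^k$, $k\ge1$, be a continuous linear surjection with $Te=0$.*

*(i) $F$ is $T$-degenerate at $(\bar x,\bar y)$ if $T(F(U)\cap V)$ is null for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$.*

*(ii) The $T$-sections of a set $\Lambda\subset H_e$ are the sets $\{p\in\mathbb R^k\mid y^*+T^*p\in\Lambda\}$, $y^*\in H_e$.*

When $\ker T=\mathbb Re$, degeneracy means that almost every line parallel to $e$ misses $F(U)\cap V$, and each $T$-section is an affine copy of the whole of $\Lambda$. Throughout this section, $T$ denotes a map as in Definition 3.1.

**Theorem 3.1** *Let $X,Y$ be Banach spaces and $(\bar x,\bar y)\in\operatorname{Gr}F$. Assume one of the following:*

*(a) $F$ is $T$-degenerate at $(\bar x,\bar y)$;*

*(b) $k\in\{2,3\}$, and $(\bar x,\bar y)$ has a compact neighborhood in $\operatorname{Gr}F$ homeomorphic to a subset of $\mathbb R^{k-1}$.*

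*Then, for every $x^*\in X^*$, all the $T$-sections of $\Lambda_F(x^*)$ satisfy the maximum principle.*

*Proof.* Let $y^*\in\Lambda_F(x^*)$, $A=\operatorname{Gr}F$ and $\bar a=(\bar x,\bar y)$. Take $\xi_i\in\widehat N_{\varepsilon_i}(A,a_i)$ converging weakly$^*$ to $(x^*,-y^*)$, with $a_i\to\bar a$ and $\varepsilon_i\to0$. Define $\Gamma$ by (2), using the map $(x,y)\mapsto-Ty$.

Then $0\in\Gamma$, and the definition of $N_M$ gives $y^*+T^*p\in\Lambda_F(x^*)$ for all $p\in\Gamma$. By Lemma 2.3 or Lemma 2.4, for every $r>0$,

$$0\in\operatorname{co}(\Gamma\cap S(0,r))\subset\operatorname{co}\{p\in S(0,r)\mid y^*+T^*p\in\Lambda_F(x^*)\}.$$

Since $y^*$ was arbitrary, the conclusion follows. □

In finite dimensions, degeneracy imposes no other restriction.

**Theorem 3.2** *Let $Y$ be finite-dimensional and let $M\subset K_e^*$ be nonempty. The following are equivalent:*

*(i) $M$ is the multiplier set at a local weak minimum point of a problem $(P)$ with finite-dimensional $X$ which is $T$-degenerate at that point;*

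*(ii) $M=\Lambda\cap K^*$ for a closed set $\Lambda\subset H_e$ all of whose $T$-sections satisfy the maximum principle.*

*In (i) one can always take $X=\mathbb R$.*

*Proof.* Under (i) the set $\Lambda_F(0)$ is closed, so (ii) follows from Theorem 3.1.

Assume (ii). For $j\ge2$ let $\Omega_j=\{z\in\mathbb R^k\mid1/(j+1)<|z|<1/j\}$, and let $M_j\subset M$ be a finite $1/j$-net of the compact set $M$. For each $w^*\in M_j$, apply Lemma 2.5 with

$$\Gamma=\{p\mid w^*-T^*p\in\Lambda\},\qquad\Omega=\Omega_j,\qquad\varepsilon=1/j,$$

and denote the resulting functions by $\phi_l^{j,w^*}$. Since $M_j$ is finite, there is an open set $G_j\subset\Omega_j$ of full measure on which $\sup_l\phi_l^{j,w^*}=\infty$ for all $w^*\in M_j$. The open set $G=\bigcup_jG_j$ has full measure in $B(0,1/2)$.

For $y^*\in M$ choose $w_j^*\in M_j$ with $\|y^*-w_j^*\|\le1/j$, and put

$$u_l=\sum_{j=2}^l\phi_l^{j,w_j^*},\qquad A_l(y^*)=\{y\in Y\mid y^*(y)\ge u_l(Ty)\},\qquad A(y^*)=\bigcap_lA_l(y^*).$$

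The closed set $A(y^*)$ contains $0$ and lies in $\{y^*\ge0\}$. It misses the open sets $-\operatorname{int}K$ and $T^{-1}(G)$.

Fix $\sigma>0$ with $\|T^*p\|\ge\sigma|p|$ for all $p$. Call a closed set $A\subset Y$ *admissible* if, for every integer $J\ge2$ and every $y\in A$ with $|Ty|<1/J$,

$$\big[\,v^*\in H_e,\ -v^*\in\widehat N_0(A,y),\ \|v^*\|<\sigma J-L_e\,\big]\ \Longrightarrow\ d(v^*,\Lambda)\le\frac{1+\|T\|}{J}.\tag{7}$$

By (A2), upper limits of admissible sets are admissible, since the approximating normals can be rescaled so that they lie in $-H_e$.

Let us check that $A_l(y^*)$ is admissible. It is the inverse image of the epigraph of $u_l$ under the linear surjection $y\mapsto(Ty,y^*(y))$. Since $Te=0$, any $v^*$ as in (7) has the form

$$v^*=y^*-T^*p,\qquad p\in\partial^Fu_l(Ty).$$

The bound on $\|v^*\|$ and (1) give $|p|<J$. If $p=0$, then $v^*\in\Lambda$. Otherwise $Ty\in\Omega_j$ for some $j$ with $J\le j\le l$. Lemma 2.5 (i) then gives $d(w_j^*-T^*p,\Lambda)\le\|T\|/j$, and (7) follows. The sets $A_l(y^*)$ decrease, so $A(y^*)$ is admissible too.

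Take a sequence $(y_n^*)$ in $M$ having every point of $M$ as a cluster point. Define $F:\mathbb R\rightrightarrows Y$ by

$$F(1/n)=A(y_n^*),\qquad F(0)=\limsup_nA(y_n^*),$$

and $F(x)=\emptyset$ elsewhere. Its graph is closed, and all its values are admissible and miss $-\operatorname{int}K$ and $T^{-1}(G)$. Thus $(0,0)$ is a weak minimum point at which $F$ is $T$-degenerate.

The vector $(0,-y_n^*)$ is a Fréchet normal to $\operatorname{Gr}F$ at $(1/n,0)$, so $M\subset\Lambda_F(0)$. Conversely, if $(x^*,-v^*)$ is a Fréchet normal to $\operatorname{Gr}F$ at $(x,y)$, then $-v^*$ is a Fréchet normal to $F(x)$ at $y$. Normalizing and passing to the limit in (7) gives $\Lambda_F(0)\subset\Lambda$. Hence $\Lambda_F(0)\cap K^*=M$. □

On the relative interior $\operatorname{ri}K_e^*$, which is open in $H_e$ because $K$ is pointed, the auxiliary set $\Lambda$ can be eliminated.

**Corollary 3.1** *Let $Y$ be finite-dimensional, $k\ge2$, and let $M_0$ be a relatively closed subset of $\operatorname{ri}K_e^*$. Then $M_0=M\cap\operatorname{ri}K_e^*$ for some $M$ as in Theorem 3.2 (i) if and only if no strictly convex function has a local maximum over a $T$-section of $M_0$.*

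*If $\dim Y=3$ and $k=2$, this holds if and only if every component of $\operatorname{ri}K_e^*\setminus M_0$ is convex.*

*Proof.* Necessity follows from Theorem 3.2 and Lemma 2.1. For sufficiency, take the closed set $\Lambda=M_0\cup(H_e\setminus\operatorname{ri}K_e^*)$, which meets $K^*$. Since $k\ge2$, separation shows that each point of $H_e\setminus\operatorname{ri}K_e^*$ lies on a line in this set with direction in $T^*(\mathbb R^k)$. So the sections of $\Lambda$ satisfy Lemma 2.1 (iii), and Theorem 3.2 applies. Only the functions $|\cdot-q|^2$ were needed here.

For the last assertion, identify $H_e$ with the plane. Suppose that $|\cdot-q|^2$ has a local maximum over $M_0$ at $p$. The points of a small disc around $p$ which are farther from $q$ than $p$ form a connected set. This set misses $M_0$ and has $p$ in its convex hull, so some component is not convex.

Conversely, suppose that a component is not convex. Being polygonally connected, it contains segments $[a,b]$ and $[b,c]$ such that $[a,c]$ meets $M_0$. After prolonging them slightly beyond $a$ and $c$, we may assume that $M_0$ meets the interior of the triangle $abc$. Let $\ell$ be the affine function with $\ell(a)=\ell(c)=0$ and $\ell(b)=1$. For small $\eta>0$, the maximum of the strictly convex function $\ell+\eta|\cdot|^2$ over the part of $M_0$ in the triangle is attained in the interior of the triangle. □

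We now return to the norms. For $y^*\in K_e^*$, let $\dim(y^*)$ be the dimension of the linear space of all $u^*$ such that $y^*\pm tu^*\in K_e^*$ for some $t>0$. This is the dimension of the smallest face of $K_e^*$ containing $y^*$.

**Corollary 3.2** *Let $X,Y$ be Banach spaces, $(\bar x,\bar y)$ a local weak minimum point for $(P)$, and $d\ge0$ an integer. Assume one of the following:*

*(a) $F(U)\cap V$ has zero $(d+1)$-dimensional Hausdorff measure for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$;*

*(b) $d\in\{1,2\}$, and $F$ is a continuous function on a closed subset of $X=\mathbb R^d$.*

*Then $\dim(y^*)\le d$ for every extreme point $y^*$ of $\operatorname{co}M$. If $Y^*$ is strictly convex, the same holds at every local maximum point of the norm over $M$. If $X$ and $Y$ are finite-dimensional, then*

$$\max_{y^*\in M}\|y^*\|\ge\inf\{\|y^*\|\mid y^*\in K_e^*,\ \dim(y^*)\le d\}.\tag{8}$$

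*Proof.* Let $y^*\in M$ with $\dim(y^*)>d$. Choose linearly independent $u_1^*,\dots,u_{d+1}^*$ in the space defining $\dim(y^*)$, and put $T=(u_1^*,\dots,u_{d+1}^*)$. Then $T$ is onto, $Te=0$, and $y^*+T^*p\in K_e^*$ for small $|p|$. Since $T$ is Lipschitz, (a) makes $F$ $T$-degenerate, so Theorem 3.1 applies in both cases.

Thus $y^*$ is a convex combination of other points of $M$, arbitrarily close to it. This proves the first two assertions. In finite dimensions $M$ is compact, and it is nonempty by [6, Corollary 3.3]. Hence $\operatorname{co}M$ has an extreme point, which belongs to $M$, and (8) follows. □

Condition (a) holds for every locally Lipschitz objective on a closed subset of $\mathbb R^d$. For finite-dimensional $X$ and Euclidean norms on $Y$, the corollary compares with (1) as follows.

- Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $m>d$. The lower bound in (1) is $m^{-1/2}$. Every extreme multiplier has at most $d+1$ nonzero coordinates, and so has norm at least $(d+1)^{-1/2}$. Equality holds in (8) for linear criteria whose gradients run through the vertices of a simplex in $\mathbb R^d$ with barycenter $0$.
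- Let $K$ be the cone of positive semidefinite matrices and $e$ the identity. Every extreme multiplier has a rank $r$ with $r(r+1)/2\le d+1$, and norm at least $r^{-1/2}$. For linear data this is the rank bound of [1] and [11].
- Let $K=\{(t,z)\in\mathbb R\times\mathbb R^m\mid t\ge|z|\}$, $e=(1,0)$ and $m>d$. Every extreme multiplier attains the upper bound $L_e=\sqrt2$ in (1).

One might try to derive the Lipschitz case by finding, around each multiplier, a flat ball in $M$ whose codimension is at most the number of variables. The next example rules this out.

**Example 3.1** *Let $m\ge3$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$, and let $n>2\log_2m$ be an integer. There is a Lipschitz map $f:\mathbb R^n\to\mathbb R^m$ with a weak minimum point at which*

$$M=\{\lambda\in K_e^*\mid\max_i\lambda_i\text{ is attained at least twice}\}.$$

*Every flat ball in $M$ centered at the barycenter of $K_e^*$ has codimension at least $m/2$ in $H_e$.*

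*Proof.* Let $v_1,\dots,v_m$ be the canonical basis. Let $\Sigma$ be the Sierpiński simplex, consisting of all sums $\sum_{l\ge1}2^{-l}v_{i_l}$; we call the $i_l$ digits.

Let $y,y'\in\Sigma$ with $\|y-y'\|_\infty<1/4$. Either their first digits agree, or their expansions begin with $i,j$ and $j,i$. So $2(y-y')$ or $4(y-y')$ belongs to $\Sigma-\Sigma$. Every nonzero element of $\Sigma-\Sigma$ is therefore a positive multiple of a point of the compact set

$$\Delta=\{w\in\Sigma-\Sigma\mid\|w\|_\infty\ge1/4\}.$$

This set is a union of at most $m^{2l}$ sets of diameter $O(2^{-l})$. A linear map $R:\mathbb R^m\to\mathbb R^n$, chosen uniformly in the unit ball, vanishes somewhere on a given one of them with probability $O(2^{-ln})$. Since $2^n>m^2$, some $R$ does not vanish on $\Delta$. Such an $R$ is bi-Lipschitz on $\Sigma$.

Put $C=R(\Sigma)$. Extend $-(R|_\Sigma)^{-1}$ to a Lipschitz map $g$ from $\mathbb R^n$ into the hyperplane $\{\sum_iy_i=-1\}$, and let

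$$f=g+L\,d_C\,e,$$

where $L$ exceeds the Lipschitz constant of $g$. Take $\bar x=Rs$, where $s\in\Sigma$ is none of the $v_i$. This point minimizes $\sum_if_i$, so it gives a weak minimum point. As $f$ is Lipschitz, $(x^*,-\lambda)$ is a Fréchet normal to its graph at $(x,f(x))$ exactly when $x^*\in\partial^F\langle\lambda,f\rangle(x)$.

Suppose that $\lambda\in K_e^*$ has a single largest coordinate $\lambda_i$. Every $y\in\Sigma\setminus\{v_i\}$ has an expansion containing some digit $j\ne i$ infinitely often, because the tails $j,i,i,\dots$ and $i,j,j,\dots$ represent the same point. Thus $y+2^{-l}(v_i-v_j)\in\Sigma$ for infinitely many $l$, and $\langle\lambda,f\rangle$ decreases at a linear rate along the images of these points. Outside $C$ it decreases at a linear rate towards a nearest point of $C$. Both rates are bounded away from zero near $(\bar x,\lambda)$, so $\lambda\notin M$.

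Suppose instead that $\lambda_i=\lambda_j$ is largest, with $i\ne j$. The points sharing the first $l$ digits of $s$ form a small copy of $\Sigma$, which meets the other copies of its size only at its vertices. The midpoint of its edge with direction $v_i-v_j$ is therefore a local maximum point of $\lambda$ over $\Sigma$. The image of this midpoint is a local minimum point of $\langle\lambda,f\rangle$ over $C$, and also over $\mathbb R^n$ by exact penalization ([3, Proposition 2.4.3]). Letting $l\to\infty$ gives $\lambda\in M$.

Finally, let a flat ball in $M$ centered at the barycenter have direction space $Z$. The $m$ coordinate functionals span $Z^*$ and sum to zero, so their convex hull has at least $\dim Z+1$ vertices. Each vertex is exposed by an element of $Z$, and must therefore come from at least two coordinates. Hence $2(\dim Z+1)\le m$, which gives the stated codimension. □

We close with the limits of the converse. The objectives built in Theorem 3.2 are set-valued, and they are degenerate for one prescribed projection. For single-valued Lipschitz objectives, and under the hypotheses of Corollary 3.2, the maximum principle has been proved here only as a necessary condition.
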